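\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Sol}{\mathcal S}
\newcommand{\nt}[1]{\lVert #1\rVert_2}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Basis pursuit by alternating projections:\\ exact rate and convergence without uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
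\maketitle

\begin{abstract}
The BP-MAP method of Behling, Bello-Cruz, Santos and Silva solves basis pursuit by running alternating projections, to their limit, between the feasible set and each of a sequence of growing $\ell_1$-balls. When the solution is unique, its iterates are known to converge with rate $1-\omega/\sqrt n$, where $\omega$ is an error bound constant. Convergence without uniqueness was conjectured. We prove the conjecture and determine the exact rate. It is $1-1/\nu$, where $\nu\le\sqrt n$ is the least Euclidean norm of a dual certificate, so $\omega$ plays no role in it. The same rate is guaranteed when every inner loop is cut off after a fixed number of steps, and we find the number needed, in the worst case, up to a constant factor. We then prove linear convergence for every semialgebraic norm and closed convex semialgebraic feasible set, with no error bound. For general norms this fails: the iterates can oscillate in $\RR^3$ even though $\omega=1$.
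\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\RR^{m\times n}$ have full row rank and let $b\in\RR^m$. A standard way of looking for a sparse solution of $Ax=b$ is \emph{basis pursuit} \cite{Chen},
\begin{equation}\label{BP}
\min\ \|x\|_1\qquad\text{s.t.}\qquad Ax=b. \tag{BP}
\end{equation}
Several first-order methods converge linearly on this problem under suitable assumptions. Among them are the Douglas--Rachford method \cite{Demanet} and restarted schemes that exploit sharpness \cite{Adcock,Roulet}. Level-set methods \cite{Aravkin,Berg} take another route and find the optimal value as the root of a function of one variable.

Behling, Bello-Cruz, Santos and Silva \cite{BBSS} introduced a method of the latter kind, called BP-MAP. Its motivation is the good behavior of the method of alternating projections (MAP) on disjoint sets \cite{BBS}. Each iteration runs MAP to its limit between the feasible set and an $\ell_1$-ball that is too small to meet it, and then adds the distance between the two sets to the radius. Their main result \cite[Thms.~3.3, 3.6 and 3.7]{BBSS} says that all cluster points of the iterates $z^k$ solve \eqref{BP} and that, \emph{if the solution $x^*$ is unique},
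\begin{equation}\label{eq:old}
\nt{z^k-x^*}\le\frac{\bar r}{\omega}\Bigl(1-\frac{\omega}{\sqrt n}\Bigr)^k .
\end{equation}
Here $\bar r$ is the optimal value and $\omega\in(0,1]$ is the constant in the error bound \eqref{EB} below, which can be arbitrarily small for fixed $n$. They conjecture that the iterates are quasi-Fej\'er, and therefore converge, also when there are many solutions. To our knowledge, \eqref{eq:old} is the best available estimate for this method and the conjecture has remained open.

We study the method for the more general problem
\begin{equation}\label{P}
\bar r\coloneqq\min\{\|x\|\mid x\in\M\}, \tag{P}
\end{equation}
where $\M\subset\RR^n$ is nonempty, closed and convex, and $\|\cdot\|$ is a norm, scaled so that $\|\cdot\|\ge\nt\cdot$. We write $\|\cdot\|_*$ for the dual norm, $\B_r\coloneqq\{z\mid\|z\|\le r\}$ for the balls and $\Sol\coloneqq\M\cap\B_{\bar r}$ for the solution set. Projections $P_W$ and distances are always Euclidean, and $\delta(z)\coloneqq\dist(z,\M)$. Algorithm~\ref{alg} is BP-MAP with inner loops of arbitrary length. We call a run \emph{exact} if $J_k=\infty$ for all $k$. This is the case analyzed in \cite{BBSS}.

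\begin{algorithm}[H]
\caption{BP-MAP with $J_k\in\{1,2,\dots,\infty\}$ inner steps}\label{alg}
\begin{algorithmic}[1]
\Require $r_0\coloneqq0$, $z^0\coloneqq0$
\For{$k=0,1,2,\dots$}
\State $x^k\coloneqq P_\M(z^k)$
\State $r_{k+1}\coloneqq r_k+\nt{z^k-x^k}$
\State $z^{k,0}\coloneqq z^k$ and $z^{k,j}\coloneqq P_{\B_{r_{k+1}}}P_\M(z^{k,j-1})$ for $j\ge1$
\State $z^{k+1}\coloneqq z^{k,J_k}$, where $z^{k,\infty}\coloneqq\lim_{j\to\infty}z^{k,j}$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{dual certificate} is a vector $y$ with $\|y\|_*\le1$ and $\scal yx\ge\bar r$ for all $x\in\M$. Our results are stated in terms of
\begin{equation}\label{eq:constants}
\nu\coloneqq\min\{\nt y\mid y\text{ is a dual certificate}\},\qquad
\rho\coloneqq1-\frac1\nu,\qquad
\sigma\coloneqq\max_{s\in\Sol}\frac{\nt s}{\|s\|}\le 1 .
\end{equation}
They improve \eqref{eq:old} in three ways.
\begin{enumerate}[(1)]
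\item \emph{No uniqueness, and the exact rate.} For every instance of \eqref{BP}, the exact run has finite length and converges to a solution $x^\infty$. This proves the conjecture. Unless $x^0$ is already the solution,
\[
\lim_{k\to\infty}\nt{z^k-x^\infty}^{1/k}=\rho\le1-\frac1{\sqrt n}.
\]
\item \emph{Finite inner loops.} Convergence with rate $\rho$ persists if $J_k\ge64\sigma/(\omega^2(1-\sigma)^3)$, and it can fail if $J_k\le\sigma/(6\omega^2)$. It also persists under a stopping test that involves no unknown constant.
\item \emph{No polyhedrality.} The exact run converges linearly whenever $\|\cdot\|$ and $\M$ are semialgebraic. This covers noisy, complex and group basis pursuit, and nuclear norm minimization. On the other hand, there is a norm on $\RR^3$ for which $\omega=1$ and the exact run does not converge. Hence Fej\'er monotonicity of MAP and the error bound, which were offered in \cite{BBSS} as evidence for the conjecture, do not by themselves imply it.
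\end{enumerate}

Several ingredients come from earlier work. Raising a level by the norm of a residual goes back to Morrison \cite{Morrison}. The duality behind Lemma~\ref{lem:phi} and the test \eqref{eq:dualtest} is that of level-set methods \cite{Aravkin,Berg}, and certificates of least norm are familiar from the study of support recovery \cite{Duval}. Xiao and Zhang \cite{Xiao} bound the inner loops of a homotopy method for the LASSO under restricted eigenvalue conditions. Semialgebraic and o-minimal geometry have been used to control central paths \cite{Grana} and sweeping processes \cite{Daniilidis}, while \cite{Bolte} contains many examples of convex algorithms that oscillate in the absence of such structure.

Section~\ref{sec:well} shows that four rules for ending the inner loop keep the radii below $\bar r$. Section~\ref{sec:conv} contains the convergence theorems. Section~\ref{sec:examples} gives three examples that show the limits of these theorems, and Section~\ref{sec:concluding} lists what remains open.

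\section{Well-definedness of Algorithm~\ref{alg}}\label{sec:well}

For $s\in\Sol$ we have $\delta(0)\le\nt s\le\bar r$. If $\delta(0)=\bar r$, then $x^0=P_\M(0)$ is the only solution and $z^k=x^k=x^0$ for all $k\ge1$. We exclude this trivial case and assume from now on that
\begin{equation}\label{eq:standing}
\delta(0)<\bar r .
\end{equation}
In particular, $0\notin\M$ and $0<r_1<\bar r$. For $r\ge0$, put
\[
T_r\coloneqq P_{\B_r}P_\M,\qquad \phi(r)\coloneqq\min_{z\in\B_r}\delta(z),\qquad
\F_r\coloneqq\{z\in\B_r\mid\delta(z)=\phi(r)\}.
\]
We also write $g_k\coloneqq\bar r-r_k$. In every run, $z^k\in\B_{r_k}\subset\B_{r_{k+1}}$ and $g_{k+1}=g_k-\delta(z^k)$.

Since $\B_r$ is compact, the following classical result applies. It gives meaning to $z^{k,\infty}$.

\begin{proposition}[Cheney and Goldstein \cite{Cheney}]\label{prop:CG}
The fixed point set of $T_r$ is $\F_r$. For every $z$, the sequence $(T_r^jz)_j$ converges to a point $T_r^\infty z\in\F_r$.
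\end{proposition}

MAP is the projected gradient method for $\delta^2/2$. The next lemma records the standard estimates for that method; compare \cite[Lem.~2.3]{Beck}.

\begin{lemma}\label{lem:MAP}
Let $z,w\in\B_r$ and $J\in\{1,2,\dots,\infty\}$. Then
\begin{align}
\delta(T_rz)^2+\nt{T_rz-w}^2&\le\delta(w)^2+\nt{z-w}^2,\label{eq:onestep}\\
\delta(T_r^Jz)^2&\le\delta(w)^2+\nt{z-w}^2/J,\label{eq:Jsteps}\\
\nt{T_r^Jz-z}&\le2\dist(z,\F_r),\label{eq:moveF}\\
\nt{T_r^Jz-z}&\le\sqrt J\,\delta(z)\qquad\text{if }J<\infty.\label{eq:moveJ}
\end{align}
\end{lemma}

\begin{proof}
Let $x=P_\M(z)$. Since $T_rz=P_{\B_r}(x)$,
\[
\delta(T_rz)^2\le\nt{T_rz-x}^2\le\nt{w-x}^2-\nt{T_rz-w}^2 .
\]
The function $\delta^2$ is convex and has gradient $2(z-x)$ at $z$, so
\[
\nt{w-x}^2=\nt{w-z}^2+2\scal{w-z}{z-x}+\delta(z)^2\le\nt{w-z}^2+\delta(w)^2 .
\]
This proves \eqref{eq:onestep}. The choice $w=z$ gives
\begin{equation}\label{eq:descent}
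\nt{T_rz-z}^2\le\delta(z)^2-\delta(T_rz)^2 .
\end{equation}
Thus $\delta$ does not increase along MAP, and summing \eqref{eq:onestep} over $J$ steps gives \eqref{eq:Jsteps}; for $J=\infty$ we pass to the limit. Summing \eqref{eq:descent} and using the Cauchy--Schwarz inequality gives \eqref{eq:moveJ}. Finally, $T_r$ is nonexpansive and fixes $p=P_{\F_r}(z)$. Hence $\nt{T_r^Jz-p}\le\nt{z-p}$, which implies \eqref{eq:moveF}.
\end{proof}

Next we relate $\phi$ to the dual certificates.

\begin{lemma}\label{lem:phi}
Dual certificates exist, and the following statements hold.
\begin{enumerate}[(i)]
\item For $0\le r<\bar r$,
\[
\frac1\nu\le\frac{\phi(r)}{\bar r-r}\le\frac{\delta(0)}{\bar r}<1,
\qquad\text{and}\qquad\lim_{r\uparrow\bar r}\frac{\phi(r)}{\bar r-r}=\frac1\nu .
\]
\item Let $0<r<\bar r$, $z\in\F_r$ and $u=P_\M(z)-z$. Then $\scal uz=r\|u\|_*$ and $0<\|u\|_*<\nt u$.
\end{enumerate}
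\end{lemma}

\begin{proof}
Fix $s\in\Sol$. By convexity, $\phi(r)\le\delta(rs/\bar r)\le(1-r/\bar r)\delta(0)$. This is the upper bound in (i).

Let $r,z,u$ be as in (ii) and $x=P_\M(z)$. We have $u\ne0$ because $r<\bar r$. Put $y_r=u/\|u\|_*$. Since $z=P_{\B_r}(x)$, the point $z$ maximizes $\scal u\cdot$ over $\B_r$, so $\scal{y_r}z=r$. Suppose that $\nt{y_r}\le1$. As $\nt z\le r$, this forces $\nt{y_r}=1$ and $z=ry_r$. Then $x=(1+\phi(r)/r)z$ and $\bar r\le\|x\|\le r+\phi(r)$, contrary to the upper bound. This proves (ii).

The point $x$ minimizes $\scal u\cdot$ over $\M$. Therefore
\begin{equation}\label{eq:separate}
\scal{y_r}{x'}\ge\scal{y_r}x=r+\nt{y_r}\,\phi(r)\qquad\text{for all }x'\in\M .
\end{equation}
So every cluster point of the bounded family $(y_r)$, as $r\uparrow\bar r$, is a dual certificate, and $\liminf_{r\uparrow\bar r}\nt{y_r}\ge\nu$. Taking $x'=s$ in \eqref{eq:separate} gives $\phi(r)/(\bar r-r)\le1/\nt{y_r}$. The upper limit of this quotient is thus at most $1/\nu$.

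Finally, let $y$ be a certificate with $\nt y=\nu$. For $x'\in\M$ and $z'\in\B_r$ we have $\nu\nt{x'-z'}\ge\scal y{x'-z'}\ge\bar r-r$. This is the lower bound in (i).
\end{proof}

The radii never decrease, so a run cannot return to $\bar r$ after passing it. We call a run \emph{safe} if $r_k\le\bar r$ for all $k$. Two of our criteria for safety use the error bound
\begin{equation}\label{EB}
\omega\dist(z,\Sol)\le\delta(z)\qquad\text{for all }z\in\B_{\bar r}, \tag{EB}
\end{equation}
where $\omega\in(0,1]$. For \eqref{BP}, such an $\omega$ always exists \cite[Prop.~3.5]{BBSS}, and $\sigma<1$ unless some solution has a single nonzero entry.

\begin{theorem}\label{thm:safe}
Suppose that all inner loops follow one and the same of the following rules.
\begin{enumerate}[(a)]
\item $J_k=\infty$.
\item $J_k$ is the first $j\ge1$ for which $x=P_\M(z^{k,j})$ and $u=x-z^{k,j}$ satisfy
\begin{equation}\label{eq:dualtest}
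\scal ux>(r_{k+1}+\nt u)\,\|u\|_* .
\end{equation}
\item \eqref{EB} holds, $\sigma<1$, and
\[
J_k\ge J_*\coloneqq\frac{64\,\sigma}{\omega^2(1-\sigma)^3}.
\]
\item \eqref{EB} holds, $0<\tau\le\omega^2(1-\sigma^2)^2/50$, and $J_k$ is the first $j\ge1$ for which $\delta(z^{k,j})\ge(1-\tau)\delta(z^{k,j-1})$.
\end{enumerate}
Then $r_k<\bar r$ for all $k$. Under (b) and (d), every $J_k$ is finite.
\end{theorem}

\begin{proof}
We know that $r_1<\bar r$. For (a), (b) and (d), we assume that $r\coloneqq r_{k+1}<\bar r$ and show that $\delta(z^{k+1})<g_{k+1}$, which means $r_{k+2}<\bar r$.

\emph{Rule (a).} Here $\delta(z^{k+1})=\phi(r)$, and Lemma~\ref{lem:phi}(i) applies.

\emph{Rule (b).} At the limit $z^{k,\infty}\in\F_r$, Lemma~\ref{lem:phi}(ii) gives
\[
\scal ux=r\|u\|_*+\nt u^2>(r+\nt u)\|u\|_* .
\]
By continuity, \eqref{eq:dualtest} holds for some finite $j$. For every $j$ and $s\in\Sol$ we have $\scal ux\le\scal us\le\bar r\|u\|_*$. Hence \eqref{eq:dualtest} implies $r+\nt u<\bar r$.

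\emph{Rule (d).} The loop ends because $\delta(z^{k,j})\to\phi(r)>0$. Let $z=z^{k,J_k-1}$ and $z^+=z^{k+1}$. By \eqref{eq:descent}, $\nt{z^+-z}\le\sqrt{2\tau}\,\delta(z)$. Suppose that $g_{k+1}\le\delta(z^+)$. Then $w=(r/\bar r)P_\Sol(z)\in\B_r$ satisfies
\[
\delta(w)\le\sigma g_{k+1}\le\sigma\delta(z^+),\qquad
\nt{z-w}\le\delta(z)/\omega+\sigma g_{k+1}\le2\delta(z)/\omega .
\]
From \eqref{eq:onestep} we obtain
\[
(1-\sigma^2)\delta(z^+)^2\le\nt{z-w}^2-\nt{z^+-w}^2\le2\nt{z^+-z}\nt{z-w}\le\frac{4\sqrt{2\tau}}{\omega}\,\delta(z)^2 .
\]
This yields $(1-\tau)^2\le4/5$, which is impossible because $\tau\le1/50$.

\emph{Rule (c).} Put $\beta=2\sigma/(1+\sigma)$ and $a=2\beta/(1+\beta)$, so that $\sigma<\beta<a<1$. We prove by induction that
\begin{equation}\label{eq:invariant}
g_k>0\qquad\text{and}\qquad\delta(z^k)\le\beta g_k .
\end{equation}
For $k=0$ this follows from $\delta(0)\le\sigma\bar r$. Assume \eqref{eq:invariant} and write $\delta(z^k)=tg_k$ with $0\le t\le\beta$. Then $g_{k+1}=(1-t)g_k>0$. Let $s=P_\Sol(z^k)$ and define
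\[
w=(1-a)z^k+as-e,\qquad e=\frac{(a-t)g_k}{\bar r}\,s .
\]
The total coefficient of $s$ in $w$ is nonnegative because $g_k\le\bar r$. Hence
\[
\|w\|\le(1-a)r_k+a\bar r-(a-t)g_k=r_{k+1}.
\]
Moreover, $\nt e\le\sigma(a-t)g_k$. By \eqref{EB} and the convexity of $\delta$,
\begin{align*}
\nt{z^k-w}&\le atg_k/\omega+a\sigma g_k\le2a\beta g_k/\omega,\\
\delta(w)&\le\bigl[(1-a)\beta+\sigma(a-t)\bigr]g_k=(Y-Z)g_k,
\end{align*}
where $Y=\beta(1-t)$ and $Z=(\beta-\sigma)(a-t)$. Since $0\le Z\le Y$, we have $(Y-Z)^2\le Y^2-YZ$. Now \eqref{eq:Jsteps} gives
\[
\delta(z^{k+1})^2\le\beta^2g_{k+1}^2-\Bigl(YZ-\frac{4a^2\beta^2}{\omega^2J_k}\Bigr)g_k^2 .
\]
The term in parentheses is nonnegative. Indeed, $t\le\beta$ implies
\[
\frac{4a^2\beta^2}{YZ}\le\frac{4a^2\beta}{(1-\beta)(\beta-\sigma)(a-\beta)}
=\frac{64\sigma}{(1-\sigma)^3}\cdot\frac{(1+\sigma)^2}{1+3\sigma}\le\omega^2J_* .
\]
This proves \eqref{eq:invariant} for $k+1$.
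\end{proof}

Rule (b) can be checked without knowing any constant of the problem. Rule (d) is a relative improvement test of the kind used in the experiments of \cite{BBSS}, where $\tau=10^{-6}$. Under rule (c), a single inner step is enough when $\sigma\le\omega^2/70$. To see the size of $\sigma$, note that $\sigma=1/\sqrt p$ if \eqref{BP} has a unique solution with $p$ nonzero entries of equal modulus.

\section{Convergence analysis}\label{sec:conv}

We first treat the radii, for which nothing is needed beyond the setting of \eqref{P}. We then turn to the iterates, first for polyhedral and then for semialgebraic data. Note that $0<\rho<1$ by Lemma~\ref{lem:phi}(i).

\begin{theorem}[Exact rate of the radii]\label{thm:radii}
In every safe run,
\[
g_{k+1}\le\rho\,g_k\qquad\text{and}\qquad\nt{z^k-x^k}\le g_k\le\bar r\rho^k,
\]
and all cluster points of $(z^k)$ lie in $\Sol$. If \eqref{EB} holds, then also $\dist(z^k,\Sol)\le(\bar r/\omega)\rho^k$. In the exact run,
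\begin{equation}\label{eq:exactrate}
\lim_{k\to\infty}\frac{g_{k+1}}{g_k}=\rho\qquad\text{and}\qquad\liminf_{k\to\infty}\dist(z^k,\Sol)^{1/k}\ge\rho .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phi}(i), $\delta(z^k)\ge\phi(r_k)\ge g_k/\nu$. Hence $g_{k+1}=g_k-\delta(z^k)\le\rho g_k$. Safety gives $\delta(z^k)\le g_k$. As $z^k\in\B_{\bar r}$, the claims about cluster points and about $\dist(z^k,\Sol)$ follow. In the exact run, $g_k>0$ by Theorem~\ref{thm:safe}, and $g_{k+1}/g_k=1-\phi(r_k)/g_k\to\rho$ by Lemma~\ref{lem:phi}(i). Thus $g_k^{1/k}\to\rho$. It remains to note that $\dist(z^k,\Sol)\ge\delta(z^k)\ge g_k/\nu$.
\end{proof}

An inner loop moves toward $\F_{r_{k+1}}$, and \eqref{EB} does not control the distance to that set. We need an error bound that holds for all radii at once. A norm is called polyhedral if its unit ball is a polytope.

\begin{proposition}\label{prop:uniform}
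If $\|\cdot\|$ and $\M$ are polyhedral, there is $\kappa>0$ such that
\[
\dist(z,\F_r)\le\kappa\,\delta(z)\qquad\text{for all }r\ge0\text{ and }z\in\B_r .
\]
For \eqref{BP}, the constant $\kappa$ depends on $A$ but not on $b$.
\end{proposition}

\begin{proof}
Hoffman's lemma \cite{Hoffman} states that for each matrix $G$ there is a constant $H_G$ such that
\[
\dist(z,\{x\mid Gx\le h\})\le H_G\nt{(Gz-h)_+}
\]
for all $z$ and all $h$ for which the set is nonempty. The sets $\B_r\cap(\M+d)$ are described by linear systems with a common matrix, in which $r$ and $d$ (and $b$, for \eqref{BP}) enter only the right-hand side. Hence there is $\kappa$ such that, whenever this intersection is nonempty,
\begin{equation}\label{eq:hoffman}
\dist\bigl(z,\B_r\cap(\M+d)\bigr)\le\kappa\dist(z,\M+d)\qquad\text{for all }z\in\B_r .
\end{equation}
Let $d_r$ be the point of least Euclidean norm in the closed convex set $\B_r-\M$. Then $\F_r=\B_r\cap(\M+d_r)$. For $z\in\B_r$, the vector $d=z-P_\M(z)$ lies in $\B_r-\M$, and therefore $\nt{d-d_r}^2\le\nt d^2-\nt{d_r}^2$. It follows that
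\[
\dist(z,\M+d_r)\le\nt{d-d_r}\le\delta(z).
\]
Now apply \eqref{eq:hoffman} with the translation $d_r$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Convergence without uniqueness]\label{thm:main}
Consider a safe run, and assume one of the following:
\begin{enumerate}[(i)]
\item $\|\cdot\|$ and $\M$ are polyhedral, and $C\coloneqq2\kappa$;
\item $J_k\le J<\infty$ for all $k$, and $C\coloneqq\sqrt J$.
\end{enumerate}
Then, for all $k\ge0$,
\begin{equation}\label{eq:steps}
\nt{x^{k+1}-x^k}\le\nt{z^{k+1}-z^k}\le C(r_{k+1}-r_k).
\end{equation}
Both sequences have length at most $C\bar r$ and converge to the same point $x^\infty\in\Sol$, with
\begin{equation}\label{eq:main}
\nt{x^k-x^\infty}\le\nt{z^k-x^\infty}\le C\,\bar r\,\rho^k .
\end{equation}
For the exact run in case (i), $\nt{z^k-x^\infty}^{1/k}\to\rho$.
\end{theorem}

\begin{proof}
Recall that $z^k\in\B_{r_{k+1}}$ and $\delta(z^k)=r_{k+1}-r_k$. The second inequality in \eqref{eq:steps} follows from \eqref{eq:moveF} and Proposition~\ref{prop:uniform} in case (i), and from \eqref{eq:moveJ} in case (ii). Summing it gives
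\[
\sum_{i\ge k}\nt{z^{i+1}-z^i}\le Cg_k .
\]
So $(z^k)$ has a limit $x^\infty$. By Theorem~\ref{thm:radii}, $x^\infty\in\Sol$ and $\nt{z^k-x^\infty}\le C\bar r\rho^k$. The inequalities for $(x^k)$ hold because $P_\M$ is nonexpansive and fixes $x^\infty$. The last claim follows from \eqref{eq:exactrate} and \eqref{eq:main}.
\end{proof}

A sequence $(x^k)$ is \emph{quasi-Fej\'er of type I} with respect to $\Sol$ if $\nt{x^{k+1}-s}\le\nt{x^k-s}+\varepsilon_k$ for all $k$ and all $s\in\Sol$, where $(\varepsilon_k)$ is nonnegative and summable. Since $\Sol$ is bounded, this is the strongest of the three types considered in \cite{Combettes}.

\begin{corollary}\label{cor:BP}
For \eqref{BP}, under any rule of Theorem~\ref{thm:safe}, the sequences $(x^k)$ and $(z^k)$ are quasi-Fej\'er of type I with respect to $\Sol$, and they converge to a solution as in \eqref{eq:main}. If some solution has $p$ nonzero entries, then
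\[
1-\frac1{\sqrt p}\le\rho\le1-\frac1{\sqrt n}.
\]
If the solution is unique, \eqref{eq:main} also holds with $C=1/\omega$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) and take $\varepsilon_k=2\kappa(r_{k+1}-r_k)$. A certificate satisfies $\|y\|_\infty\le1$ and $\scal ys\ge\|s\|_1$ for $s\in\Sol$. Hence $|y_i|=1$ wherever $s_i\ne0$, and $\sqrt p\le\nu\le\sqrt n$. The last claim is contained in Theorem~\ref{thm:radii}.
\end{proof}

Under rule (a), the corollary settles the conjecture of \cite{BBSS} and implies \eqref{eq:old}. Under rule (c) we also obtain a bound on the total work. If $J_k=J\coloneqq\lceil J_*\rceil$ and $0<\varepsilon<1$, then $\nt{z^k-x^\infty}\le\varepsilon\bar r$ after at most $J\lceil\nu\ln(\sqrt J/\varepsilon)\rceil$ steps of MAP.

We now leave the polyhedral setting, where even \eqref{EB} may fail, as it does for a disc tangent to a line. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by a first-order formula is semialgebraic. We use three further facts; see \cite[\S4]{Dries}.
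\begin{enumerate}[(F1)]
\item A set-valued map with semialgebraic graph and nonempty values has a semialgebraic selection.
\item A semialgebraic real function on an interval is monotone on each piece of some finite partition into intervals and points. If it is bounded, it therefore has bounded variation and one-sided limits.
\item A semialgebraic function $e\colon(0,a]\to\RR$ either vanishes near $0$ or satisfies $e(t)/t^\theta\to c$ as $t\downarrow0$, for some rational $\theta$ and some $c\ne0$.
\end{enumerate}

\begin{theorem}[Semialgebraic problems]\label{thm:tame}
Let $\|\cdot\|$ and $\M$ be semialgebraic.
\begin{enumerate}[(i)]
\item In every safe run, $(z^k)$ and $(x^k)$ converge to the same point $x^\infty\in\Sol$.
\item For the exact run there are $C>0$ and $\theta\in(0,1]$ such that
\[
\nt{x^k-x^\infty}\le\nt{z^k-x^\infty}\le C\rho^{\theta k}\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
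\end{theorem}

\begin{proof}
(i) Let $\Omega$ be the set of all limits of sequences of inner iterates $z^{k_i,j_i}$ with $k_i\to\infty$ and finite $j_i\le J_{k_i}$. It is a nonempty compact subset of $\B_{\bar r}$ that contains the cluster points of $(z^k)$. By Theorem~\ref{thm:radii}, it suffices to show that $\Omega$ is a single point.

Fix $\varepsilon>0$. Cover $\Omega$ by finitely many open Euclidean balls of radius $\varepsilon$ with centers in $\Omega$, and let $N$ be the union of their closures. The set $N$ is compact and semialgebraic. By compactness of $\B_{\bar r}$, there is $K$ such that $N$ contains all inner iterates $z^{k,j}$ with $k\ge K$. For $r\in[r_K,\bar r]$, the compact set $\B_r\cap N$ contains $z^K$. By (F1), there is a semialgebraic map $w$ on $[r_K,\bar r]$ such that
\[
w(r)\ \text{ minimizes }\delta\text{ over }\B_r\cap N .
\]
Put $w^k=w(r_k)$ for $k\ge K$. Since $(r_k)$ is monotone, (F2) gives $\sum_k\nt{w^{k+1}-w^k}<\infty$. In particular, $w^k\to\bar w\in N$.

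For $k\ge K$, every inner iterate $z^{k,j}$ lies in $\B_{r_{k+1}}\cap N$, so $\delta(z^{k,j})\ge\delta(w^{k+1})$. By \eqref{eq:onestep}, $\nt{z^{k,j}-w^{k+1}}$ is nonincreasing for $0\le j\le J_k$. With $a_k=\nt{z^k-w^k}$, we obtain
\[
a_{k+1}\le\nt{z^{k,j}-w^{k+1}}\le a_k+\nt{w^{k+1}-w^k}\qquad(0\le j\le J_k).
\]
It follows first that $(a_k)$ has a limit $a$, and then that every point of $\Omega$ is at distance exactly $a$ from $\bar w$. Since $\bar w\in N$, some point of $\Omega$ is within $\varepsilon$ of $\bar w$. So $a\le\varepsilon$, and $\Omega$ has diameter at most $2\varepsilon$. As $\varepsilon$ was arbitrary, (i) follows.

(ii) Let $f_r(z)=\dist(z,\F_r)$ for $z\in\B_{\bar r}$ and $0\le r<\bar r$. This is a bounded semialgebraic function of $(r,z)$. By (F2), $f_r$ converges pointwise as $r\uparrow\bar r$. All the $f_r$ are $1$-Lipschitz and $\B_{\bar r}$ is compact, so the convergence is uniform. Consequently, the bounded semialgebraic function
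\[
e(t)=\sup\bigl\{|f_r(z)-f_{r'}(z)|\ \big|\ z\in\B_{\bar r},\ r,r'\in[\bar r-t,\bar r)\bigr\},\qquad0<t\le\bar r,
\]
tends to $0$ as $t\downarrow0$. By (F3), $e(t)\le Lt^\theta$ on $(0,\bar r]$ for some $L>0$ and $\theta\in(0,1]$. In the exact run, $f_{r_k}(z^k)=0$ and $r_{k+1}<\bar r$. So \eqref{eq:moveF} and Theorem~\ref{thm:radii} give
\[
\nt{z^{k+1}-z^k}\le2f_{r_{k+1}}(z^k)\le2e(g_k)\le2L\bar r^{\,\theta}\rho^{\theta k}.
\]
Summing this geometric bound completes the proof.
\end{proof}

Example~\ref{ex:oscillate} shows that $\theta$ can be arbitrarily small. For basis pursuit with noisy data, however, there is no loss in the rate.

\begin{proposition}\label{prop:noisy}
Let $\|\cdot\|$ be polyhedral and $\M=\{x\mid\nt{Ax-b}\le\eta\}$, where $A$ has full row rank and $\eta>0$. Then Theorem~\ref{thm:tame}(ii) holds with $\theta=1$, and the exact run satisfies $\nt{z^k-x^\infty}^{1/k}\to\rho$.
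\end{proposition}

\begin{proof}
Slater's condition holds. So if $x$ minimizes a nonzero functional $\scal u\cdot$ over $\M$, then $u$ is a positive multiple of $A^\top(b-Ax)$.

Fix $s\in\Sol$, a certificate $y$ and $k\ge1$. Put $u=x^k-z^k$ and $p=(\bar r/r_k)z^k$. The functional $\scal u\cdot$ is minimized over $\M$ at $x^k$ and, by Lemma~\ref{lem:phi}(ii), maximized over $\B_{\bar r}$ at $p$. The functional $\scal y\cdot$ is minimized over $\M$ and maximized over $\B_{\bar r}$ at $s$. Hence
\[
\scal{b-Ax^k}{A(p-s)}\ge0\ge\scal{b-As}{A(p-s)} .
\]
Thus $\scal{A(s-x^k)}{A(p-s)}\ge0$, which implies $\nt{A(p-s)}\le\nt{A(p-x^k)}$. Both $\nt{p-z^k}$ and $\nt{z^k-x^k}$ are at most $g_k$, so $\nt{A(z^k-s)}\le3\nt Ag_k$.

The function $\delta$ is invariant under translations by $\ker A$. Therefore $\F_{r_{k+1}}$ contains $\{z\in\B_{r_{k+1}}\mid Az=Az^{k+1}\}$. By \eqref{eq:moveF} and Hoffman's lemma, there is $H$ independent of $k$ with
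\[
\nt{z^{k+1}-z^k}\le2H\nt{A(z^k-z^{k+1})}\le12H\nt A\,\bar r\rho^k .
\]
Sum this bound and use \eqref{eq:exactrate}.
\end{proof}

\section{Examples}\label{sec:examples}

This section shows that the threshold $J_*$ has the right order, that $\omega$ cannot replace $\kappa$ in Theorem~\ref{thm:main}(i), and that Theorem~\ref{thm:tame} is false for general norms. The first two examples are instances of \eqref{BP}. They use the fact that the projection of $x$ onto an $\ell_1$-ball is $x-[x]_\lambda$ for some $\lambda\ge0$, where $[x]_\lambda$ is obtained by clipping each entry of $x$ to $[-\lambda,\lambda]$.

\begin{example}[Too few inner steps]\label{ex:short}
Let $p\ge2$ be an integer and $0<\omega\le1/4$. We construct an instance with a unique solution $x^*$, with $\sigma=1/\sqrt p$ and satisfying \eqref{EB}, on which $x^k\not\to x^*$ whenever $J_k\le\sigma/(6\omega^2)$ for all $k$.

Let $v=(\alpha,-\alpha,2\omega)$ be a unit vector with $\alpha>0$, so that $2\omega\le\alpha\le1/\sqrt2$. Put $x(t)=(0,1,0)+tv$. Let $E\colon\RR^3\to\RR^{3p}$ be the isometry $Ex=(x,\dots,x)/\sqrt p$, and let $\M=\{Ex(t)\mid t\in\RR\}$. Since
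\[
\|Ex(t)\|_1\ge\sqrt p\,(1+2\omega|t|),
\]
the only solution is $x^*=Ex(0)$, and $\bar r=\sqrt p=1/\sigma$. If $z\in\B_{\bar r}$ and $P_\M(z)=Ex(t)$, the same inequality gives $2\omega|t|\sqrt p\le\sqrt{3p}\,\delta(z)$. Hence $\nt{z-x^*}^2=\delta(z)^2+t^2\le\delta(z)^2/\omega^2$, which is \eqref{EB}. The vector $\sqrt p\,E(1,1,0)$ is a certificate, so $\rho\le1-\sigma/\sqrt2$.

We have $x^0=Ex(\alpha)$. For $0<t\le\alpha$, the entries of $x=x(t)$ satisfy $0<x_3\le x_1\le x_2$. Projecting $Ex$ onto any $\ell_1$-ball and back onto $\M$ gives $Ex(t^+)$, where for some $\lambda\ge0$
\[
t^+=t-\scal{[x]_\lambda}v=\alpha+\scal{x-[x]_\lambda}v .
\]
The first expression shows that $t^+\ge(1-4\omega^2)t$, and that $t^+\le t$ if $\lambda\le x_3$. The second shows that $t^+\le\alpha$ if $\lambda\ge x_3$. So $t^+\in(0,\alpha]$, and the argument can be repeated. By Bernoulli's inequality,
\[
\nt{x^k-x^*}\ge\alpha\prod_{i<k}(1-4\omega^2J_i)\ge\alpha\,(1-2\sigma/3)^k .
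\]
As $1-2\sigma/3>\rho$, Theorem~\ref{thm:main} shows that the run is not safe. Thus $x^*$ is an interior point of $\B_{r_K}$ for some $K$. If $x^k\to x^*$, then $x^k\in\B_{r_{k+1}}$ for some $k$, and the sequence is constant from there on. This contradicts the last display, by which $x^k\ne x^*$.
\end{example}

\begin{example}[The constant for exact runs]\label{ex:constant}
Without uniqueness, exact runs satisfy no estimate $\nt{x^k-x^\infty}\le\bar r\,\varepsilon_k$ in which $\varepsilon_k\to0$ depends only on $n$ and $\omega$. In particular, \eqref{eq:old} does not extend to that case as it stands.

Let $0<\varepsilon\le1/200$, and let $\M\subset\RR^4$ be the line
\[
x(t)=(1,1,\varepsilon,\varepsilon^2)+tv,\qquad v=(1+\varepsilon^3,\,-1,\,-2\varepsilon^3,\,\varepsilon^3).
\]
The entries of $v$ sum to zero. So $\bar r=2+\varepsilon+\varepsilon^2$, and the solutions are the nonnegative points of $\M$, namely those with $t\in I=[-1/(1+\varepsilon^3),1]$. Moreover,
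\[
\|x(t)\|_1-\bar r\ge2\dist(t,I)\ge\dist(x(t),\Sol).
\]
For $z\in\B_{\bar r}$ we have $\|P_\M(z)\|_1-\bar r\le2\delta(z)$. Hence \eqref{EB} holds with $\omega=1/3$ for every $\varepsilon$.

Here $\nu=2$ and $\delta(0)\le\nt{x(0)}\le3\bar r/4$. By Lemma~\ref{lem:phi}(i), the exact run satisfies
\begin{equation}\label{eq:ratios}
g_k/2\le\delta(z^k)\le3g_k/4,\qquad g_k/4\le g_{k+1}\le g_k/2 .
\end{equation}
Write $x^k=x(t_k)$ and $\lambda_k=\|x^k-z^k\|_\infty\in[g_k/4,g_k]$. Since $z^k=P_{\B_{r_k}}(x^k)$, we have $x^k-z^k=[x^k]_{\lambda_k}$, and this vector is orthogonal to $v$. Thus $t_k$ is a zero of $\psi_{\lambda_k}$, where $\psi_\lambda(t)=\scal{[x(t)]_\lambda}v$ is nondecreasing in $t$. For $|t|\le1/2$ and $2\varepsilon^2\le\lambda\le1/4$,
\[
\psi_\lambda(t)=\varepsilon^3\bigl(\lambda-2\min\{x_3(t),\lambda\}+x_4(t)\bigr).
\]
This is positive if $\lambda\ge3\varepsilon$ and negative if $\lambda\le\varepsilon/2$. By \eqref{eq:ratios}, there are $k<l$ with $g_k\in[12\varepsilon,48\varepsilon]$ and $g_l\in[\varepsilon/8,\varepsilon/2]$. Then $t_k<-1/2$ and $t_l>1/2$, so $\nt{x^k-x^l}\ge1$. Since $g_k\ge2\cdot4^{-k}$, both indices tend to infinity as $\varepsilon\to0$. This proves the claim.
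\end{example}

\begin{example}[General norms]\label{ex:oscillate}
We construct norms on $\RR^3$, with $\M$ a line and $\omega=1$, for which the exact run does not converge, or converges with rate arbitrarily close to $1$ while $\rho$ stays fixed.

Let $K=\{p\in\RR^2\mid p_1^2+4p_2^2\le1/4\}$. Fix $c\in\partial K$ with $c_1,c_2>0$, and let $\M=\RR\times\{c\}$. Let $\Gamma$ be the open arc of $\partial K$ in the positive quadrant that joins $(1/2,0)$ to $c$, and put $I=[-1/2,1/2]$. For a continuous function $h\colon\Gamma\to I$, define
\[
\B_1=\conv\Bigl(\{\pm(h(p),p)\mid p\in\Gamma\}\ \cup\ I\times\bigl(\partial K\setminus(\Gamma\cup-\Gamma)\bigr)\Bigr).
\]
The generating set is compact and symmetric, and it spans $\RR^3$. So $\B_1$ is the unit ball of a norm, which dominates $\nt\cdot$ because $\B_1\subset I\times K$. The image of $\B_1$ in the plane is $K$. Hence $\bar r=1$, $\Sol=I\times\{c\}$, and \eqref{EB} holds with $\omega=1$. Also $\phi(r)=\dist(c,rK)$, so neither $\rho$ nor the radii of the exact run depend on $h$. These radii increase strictly to $1$.

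For $k\ge1$, let $p^k=P_K(c/r_k)$, so that $p^k\to c$. We have $c/r_k-p^k=\mu_k(p_1^k,4p_2^k)$ for some $\mu_k>0$. Thus $p^k$ has positive entries and
\begin{equation}\label{eq:slope}
\frac{p_2^k}{p_1^k}=\frac{c_2}{c_1}\cdot\frac{1+\mu_k}{1+4\mu_k}.
\end{equation}
So $p^k\in\Gamma$. The points $p^k$ are distinct, because $p^k$ determines $\mu_k$ and then $r_k$. Each $p^k$ is an extreme point of $K$, so the only point of $\B_1$ above it is $(h(p^k),p^k)$. Therefore
\[
z^k=r_k\bigl(h(p^k),p^k\bigr),\qquad x^k=\bigl(r_kh(p^k),c\bigr).
\]

The $p^k$ have no accumulation point in $\Gamma$, so we may choose $h$ with $h(p^k)=(-1)^k/2$. Then both endpoints of $\Sol$ are cluster points, and \emph{the exact run does not converge}. Since $\sigma\le1/\sqrt2$, a run with any constant finite number $J\ge J_*$ of inner steps does converge on this instance, by Theorems~\ref{thm:safe} and~\ref{thm:main}(ii).

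Alternatively, take $h(p)=\frac12\nt{p-c}^{1/q}$ with an integer $q\ge1$. The norm is then semialgebraic, and $x^\infty=(0,c)$. As $\nt{(p_1^k,4p_2^k)}\le1$, we have $\mu_k\ge\phi(r_k)\ge g_k/\nu$. By \eqref{eq:slope}, $\nt{p^k-c}$ is at least a positive constant times $g_k$ for large $k$. Hence $\liminf_k\nt{x^k-x^\infty}^{1/k}\ge\rho^{1/q}$, and the exponent in Theorem~\ref{thm:tame}(ii) must satisfy $\theta\le1/q$.
\end{example}

\section{Concluding remarks}\label{sec:concluding}

On every instance of \eqref{BP}, the iterates of BP-MAP converge to a solution along a path of finite length. The two levels of the method are governed by different constants. The outer rate is set by the least norm $\nu$ of a dual certificate. The error bound constant $\omega$ governs how many inner steps are needed to keep the subproblems inconsistent: for $\sigma$ bounded away from $1$, order $1+\sigma/\omega^2$ steps suffice, and Example~\ref{ex:short} shows that this order can be necessary. Linear convergence extends to all semialgebraic problems of the form \eqref{P}, but not to all norms.

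These results concern BP-MAP itself. We have run no experiments and make no claim about its speed relative to other solvers. Two questions remain open. One is the best exponent $\theta$ for complex basis pursuit and for the nuclear norm. The other is whether the factor $(1-\sigma)^{-3}$ can be removed from $J_*$ for the $\ell_1$-norm.

\end{document}
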